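# A quantitative non-parametric Bayes interpretation of transport-constrained empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-BETEL posterior of Chakraborty, Bhattacharya and Pati uses an exponentially tilted empirical likelihood confined to a transport ball around a parametric family. Its Bayesian justification is a limit theorem: at a fixed sample size $n$, the marginal posterior in a mixture model with weights of resolution $1/N$ should approach D-BETEL as $N\to\infty$. We show that this fails for the prior as originally specified, repair the prior, and prove a stronger result. We obtain a finite-sample total variation bound for general convex discrepancies, kernels and base measures. It yields the rate $N^{-1/2}$, which is optimal in this generality. For transport constraints that remain active as $n$ grows, we determine the exact limiting distance between the two posteriors and find a sharp transition at $N\asymp n^{3/2}$. As a consequence, D-BETEL merges with the marginal posterior under a single fixed non-parametric prior.

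**Keywords:** Empirical likelihood; Entropy; Large deviations; Non-parametric Bayes; Wasserstein metric.

## 1 Introduction

A parametric model is usually meant to describe the bulk of a data set, and inference on its parameters should tolerate departures elsewhere. Non-parametric Bayes methods achieve this by modeling the departures. Pseudo-likelihood methods, such as coarsening (Miller and Dunson, 2019), avoid that effort. It is then natural to ask whether their output is the posterior distribution in some probability model.

For moment condition models, Schennach (2005) obtained the exponentially tilted empirical likelihood (ETEL) as a limit of integrated likelihoods, with the sample held fixed. Chib et al. (2018) developed the large-sample theory of the resulting posterior, including under mis-specification. Recent variants regularize the likelihood (Kim et al., 2023) or project a Dirichlet process posterior (Li et al., 2026).

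Chakraborty et al. (2023) replaced the moment conditions by the requirement that the re-weighted sample lie within distance $\varepsilon$ of a parametric distribution $F_\theta$. They called the procedure D-BETEL and paired it with a transport metric called ANDREW. A penalized relative is used for minimum divergence estimation by Jacobs et al. (2026). The main result of Chakraborty et al., their Theorem 2, states that D-BETEL is the limit of marginal posteriors in a mixture of finite mixtures (Miller and Harrison, 2018). It concerns a fixed sample size and gives no rate. Its proof is specific to ANDREW and the uniform kernel, and extensions to other metrics and kernels are anticipated there without proof. We refer throughout to the March 2023 version of that article, and make no claim about the formulation in the later journal version.

Our aim is to determine when this equivalence holds and how accurate it is. In Section 2.1 we show that it fails under the original prior, already in a Gaussian location model. In Section 2.2 we change the order of conditioning in the prior and prove the equivalence with an explicit error bound. This bound covers the anticipated extensions. In Section 3 we let $n$ grow and identify the resolution $N$ that the equivalence requires. Along the way we establish asymptotic normality of the D-BETEL posterior. We are not aware of an earlier rate or threshold for this equivalence.

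The proofs use the geometry of entropy projections (Csiszár, 1975). They also use the change of measure behind exact large deviation asymptotics (Bahadur and Rao, 1960; Ney, 1983; Kuelbs, 2000). The main difficulty here is that the dimension, the sampling distribution and the constraint set all vary with $n$.

## 2 The D-BETEL and its hierarchical counterpart

Let $x=(x_1,\dots,x_n)$ be distinct points of $\mathbb R^d$, with $n\ge2$. Let $\pi$ be a proper prior on $\Theta$, and write $\mathcal D_\theta(\nu)=\mathrm D^2[F_\theta,\nu]$. For $w$ in the closed simplex $\mathcal S\subset\mathbb R^n$ and $y\in(\mathbb R^d)^n$, put
$$
\nu_{w,y}=\sum_i w_i\delta_{y_i},\qquad I(w)=\sum_iw_i\log(nw_i),\qquad C_\theta(y)=\{w\in\mathcal S:\mathcal D_\theta(\nu_{w,y})\le\varepsilon^2\}.
$$
Let $w^\star(y)$ minimize $I$ over $C_\theta(y)$. The D-BETEL likelihood and posterior are
$$
L(\theta;y)=\prod_iw_i^\star(y),\qquad \Pi(d\theta)\propto L(\theta;x)\,\pi(d\theta),
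$$
with $L=0$ when $C_\theta(y)$ is empty.

Suppose $F$ is an elliptical mixture with weights $s_k$, component means $m_k$ and component covariances $\Sigma_k$. ANDREW then takes the form
$$
W_{\rm AR}^2(F,\nu_{w,y})=\min_{c}\sum_{k,i}c_{ki}|m_k-y_i|^2+\sum_ks_k\operatorname{tr}\Sigma_k+\sum_{j=1}^dW_2^2\big(F_j,(\nu_{w,y})_j\big).\tag{2.1}
$$
The subscript $j$ denotes a marginal. The minimum is over couplings $c$ of $(s_k)$ and $w$ whose mutual information does not exceed a fixed constant.

The hierarchical model starts from
$$
k\sim p,\qquad \mu_1,\dots,\mu_k\mid k\overset{iid}\sim H,\qquad B\mid k\sim{\rm Multinomial}(N;1/k,\dots,1/k).\tag{2.2}
$$
Set $W=B/N$. Given $(k,\mu,B)$, the observations are independent with density $\sum_hW_hf(\cdot\mid\mu_h)$. The parameter $\theta\sim\pi$ enters by conditioning (2.2) on $\nu_{W,\mu}$ being close to $F_\theta$.

We call the following choices of Chakraborty et al. the *grid schedule*. For constants $\alpha>\beta>0$ and $A>0$, the measure $H$ is uniform on a centered grid of $J_N=(N^\alpha+1)^d$ points with spacing $N^{\beta-\alpha}$. The kernel $f(\cdot\mid\mu)$ is uniform on the half-open cell around $\mu$. Finally, $p(k)=(1-\omega)\omega^{k-1}$ with $\omega=1/(AJ_N^{N+1})$.

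### 2.1 Global slicing

In the original specification, the whole triple $(k,\mu,B)$ is conditioned on $\mathcal D_\theta(\nu_{W,\mu})<\varepsilon^2$. Write $\Pi_N^{\rm glob}$ for the resulting marginal posterior of $\theta$.

**Theorem 1.** *Let $F_\theta={\rm N}(\theta,1)$, $\mathrm D=W_{\rm AR}$ and $\varepsilon^2>2$. Let $x=(c-a,c+a)$, where $a>0$ and $2+2a^2-4a/\sqrt{2\pi}>\varepsilon^2$. Suppose $\pi$ has a compactly supported density that is positive on $[c-a,c+a]$. Then $\Pi$ is well defined, and under the grid schedule*
$$\|\Pi_N^{\rm glob}-\Pi\|_{\rm TV}\to1\quad\text{as }N\to\infty.$$

Thus the original theorem does not hold as stated. The normalizing constant of the conditional prior is a sum over all $k$ and all atom locations, and it does not involve the data. Step 1 of the original proof retains only the terms with $k=n$ and atoms at the data. Under the true normalizing constant, a factor $\exp\{-NI(w^\star)\}$ survives in the posterior and makes it collapse.

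### 2.2 Local slicing and the non-parametric Bayes interpretation

We instead draw $(k,\mu)$ as in (2.2), and condition only $B$ on the event $\mathcal D_\theta(\nu_{W,\mu})\le\varepsilon^2$. If no count vector qualifies, the observations are drawn from a default law on a fixed countable dense set $\mathcal Q$. This law may be chosen in the $\varepsilon$-ball whenever the ball contains such a law. The choice has no effect on the posterior for data outside $\mathcal Q$, which we assume.

This model does not depend on the data, and $\theta$ has marginal law $\pi$. Write $\Pi_N$ for its marginal posterior. The leading term of its integrated likelihood is
$$
L_N(\theta;y)=\mathbb E\Big[\prod_{i=1}^nW_i\ \Big|\ W\in C_\theta(y)\Big],\qquad NW\sim{\rm Multinomial}(N;1/n,\dots,1/n),\tag{2.3}
$$
with $L_N=0$ if the conditioning event is empty. Up to Stirling's approximation, this is the ratio studied in Step 2 of the original proof.

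For $U\subset\{1,\dots,n\}$, let $m(x_U)=\int\prod_{i\in U}f(x_i\mid\mu)H(d\mu)$. Assume $0<m(x_i)<\infty$ and $p(n)>0$. With $\|y-x\|=\max_i|y_i-x_i|$, define
$$
\Gamma(dy)=\prod_i\frac{f(x_i\mid y_i)H(dy_i)}{m(x_i)},\qquad \bar\rho=\int\min(1,\|y-x\|)\,\Gamma(dy).
$$
Let $\chi$ be the maximum of $\prod_Um(x_U)/\prod_im(x_i)$ over partitions of $\{1,\dots,n\}$ into fewer than $n$ blocks $U$. Set
$$
\zeta_1=\sum_{k>n}\binom kn\frac{p(k)}{p(n)},\qquad \zeta=\zeta_1+\chi\,e^n\sum_k\frac{k^np(k)}{p(n)},
$$
with $0\cdot\infty=0$. We also allow the *kernel-free* model, in which $H$ has a density $m$ and the observations are drawn from $\nu_{W,\mu}$ itself. In that case $\Gamma=\delta_x$ and $\chi=\bar\rho=0$.

**Assumption 1.** The function $\mathcal D_\theta(\nu_{w,y})$ is jointly measurable, and it is convex and lower semicontinuous in $w$. Let $\Theta_x$ be the set of $\theta$ such that $C_\theta(y)\ne\emptyset$ for some $\|y-x\|\le1$. There is a constant $\Lambda>0$ such that, for $\theta\in\Theta_x$, $w,w'\in\mathcal S$ and $\|y-x\|\le1$,
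$$
|\mathcal D_\theta(\nu_{w,x})-\mathcal D_\theta(\nu_{w',x})|\le\Lambda,\qquad|\mathcal D_\theta(\nu_{w,y})-\mathcal D_\theta(\nu_{w,x})|\le\Lambda\|y-x\|.
$$

This holds for $\mathcal D_\theta=W_r^r(F_\theta,\cdot)$ with any $r\ge1$, and for ANDREW with any elliptical mixture. In both cases the relevant moment of $F_\theta$ is bounded on $\Theta_x$, which gives the two bounds. Convexity of the first term in (2.1) follows from joint convexity of relative entropy. The set $\Theta$ need not be compact.

Define the feasibility margin and the scaled evidence by
$$
\delta(\theta)=\min\Big\{1,\ \Lambda^{-1}\big|\varepsilon^2-\min_w\mathcal D_\theta(\nu_{w,x})\big|\Big\},\qquad\mathcal Z=n^n\int L(\theta;x)\,\pi(d\theta).
$$

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal Z>0$.*

*(a) For a universal constant $c_0$,*
$$
\|\Pi_N-\Pi\|_{\rm TV}\le\frac{c_0}{\mathcal Z}\bigg[\zeta+\int\min\bigg\{1,\ n\sqrt{\frac{(n/N+\bar\rho)\log n}{\delta(\theta)}}\bigg\}\,\pi(d\theta)\bigg].
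$$

*(b) Fix $x$ and let $N\to\infty$. If $\zeta+\bar\rho\to0$ and $\pi(\delta=0)=0$, the distance tends to zero. If $\zeta+\bar\rho=O(1/N)$ and $\pi(\delta\le t)=O(t)$, it is $O(N^{-1/2})$. The first margin condition holds for all but countably many $\varepsilon$, and the second for Lebesgue-almost every $\varepsilon$.*

*(c) The rate $N^{-1/2}$ cannot be improved under these assumptions.*

Under the grid schedule, $\chi=0$ for large $N$, $\zeta_1=(1-\omega)^{-n-1}-1$ and $\bar\rho=O(N^{\beta-\alpha})$. The original hyper-parameters therefore give convergence, and they give the rate $N^{-1/2}$ when $\alpha-\beta\ge1$.

Theorem 2 also covers kernels $\tau^df_0(\tau(x-\mu))$ with $f_0(z)\le C(1+|z|)^{-d-a}$ for some $a>0$, including the Gaussian and Cauchy kernels. Let $H$ have a fixed bounded, continuous and positive density. An atom can be near at most one observation, so $\chi=O(\tau^{-a})$. Also $\bar\rho=O(\tau^{-\min(a,1)/2})$. Taking $\omega=1/N$ and $\tau$ a large enough power of $N$ gives $\zeta+\bar\rho=O(1/N)$.

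## 3 Growing sample size

When the constraint is active at every $\theta$, the evidence $\mathcal Z$ can be exponentially small in $n$, and Theorem 2 becomes conservative. We now analyze this regime, in which the data are re-weighted at every parameter value. We consider discrepancies of the form
$$
\mathcal D_\theta(\nu)=\int a_\theta\,d\nu+\sum_{j=1}^dW_2^2(F_{\theta,j},\nu_j).\tag{3.1}
$$
These include ANDREW with a single elliptical centering component in any dimension, and $W_2^2$ on the line. Write $\langle u\rangle=u(1-u)$. Let $q_{\theta,j}$ be the quantile function of $F_{\theta,j}$, and $G_{\nu,j}$ the distribution function of $\nu_j$.

**Assumption 2.**

(i) $\Theta$ is a compact box. The functions $a_\theta(x)$ and $q_{\theta,j}(u)$, $0<u<1$, are jointly $C^\infty$ and extend smoothly to a neighborhood of $\Theta$. For some $\gamma\in(0,1/2)$ and all $i,k$,
$$|\partial_\theta^i\partial_u^kq_{\theta,j}(u)|\le C_{i,k}\langle u\rangle^{-k-\gamma}.$$

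(ii) The observations are i.i.d. from $P_0$, which has a bounded density and compact connected support $\mathcal X$. For each $j$, the function $\langle G_{P_0,j}\rangle^{-2\gamma}$ is integrable over $\{0<G_{P_0,j}<1\}$.

(iii) For every $\theta$, we have $\mathcal D_\theta(P_0)>\varepsilon^2$, and $\mathcal D_\theta(\nu)<\varepsilon^2$ for some probability measure $\nu$ on $\mathcal X$.

Differentiating $q'=1/F'(q)$ verifies the bound in (i) for smooth Gaussian location-scale families with any $\gamma>0$. It also verifies it for Student families with $r>2$ degrees of freedom, with $\gamma=1/r$.

For a probability measure $P$ and small $s\ge0$, consider the problem
$$
V_P(\theta,s)=\min\big\{(1-s)\,{\rm KL}(Q\|P):\ \mathcal D_\theta(sP+(1-s)Q)\le\varepsilon^2\big\}.\tag{3.2}
$$
Let $K_P(\theta,s)={\rm KL}(P\|Q)$, evaluated at the minimizer $Q$. For the empirical measure $P_n$,
$$n^nL(\theta;x)=\exp\{-nK_{P_n}(\theta,0)\}.$$
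Lemma S3 shows that $K=K_{P_0}$ is well defined and smooth.

**Assumption 3.** The function $K(\cdot,0)$ has a unique minimizer $\theta^\star$, which is interior and has positive definite Hessian $\Omega$. The prior has a continuous density that is positive at $\theta^\star$.

**Assumption 4.** As $n\to\infty$, we have $N/n\to\infty$ and $\zeta_1^{1/n}\to0$, with $0<m<\infty$ on $\mathcal X$. The model is kernel-free, or $f(x\mid\mu)=0$ for $|x-\mu|>\rho$, where $n^2\rho\to0$.

The grid schedule satisfies Assumption 4 when $\alpha-\beta\ge2$ and $N/n\to\infty$. Put $\kappa=\nabla_\theta\partial_sK(\theta^\star,0)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Suppose Assumptions 2–4 hold, and let $\hat\theta$ maximize $L(\theta;x)$. The following limits hold in probability.*

*(a) $\|\Pi-{\rm N}(\hat\theta,(n\Omega)^{-1})\|_{\rm TV}\to0$.*

*(b) If $n^{3/2}/N\to c\in[0,\infty)$, then*
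$$
\|\Pi_N-\Pi\|_{\rm TV}\to2\Phi\Big(\frac c4\,|\Omega^{-1/2}\kappa|\Big)-1.
$$

*(c) If $n^{3/2}/N\to\infty$ and $\kappa\ne0$, then $\|\Pi_N-\Pi\|_{\rm TV}\to1$.*

The exponent has a simple explanation. Each observation uses up one of the $N$ counts, so a fraction $s=n/N$ of the mass is tied to $P_n$, as in (3.2). This moves the posterior mode by about $-s\Omega^{-1}\kappa/2$, while the posterior spread is of order $n^{-1/2}$. The next result shows that the threshold is attained in a standard model.

**Proposition 1.** *Let $P_0$ have density $2(x+2)/9$ on $[-2,1]$, and let $\mathrm D=W_{\rm AR}$. There are $\sigma,\varepsilon>0$ and an interval $\Theta$ such that $F_\theta={\rm N}(\theta,\sigma^2)$, with the uniform prior, satisfies Assumptions 2 and 3 with $\kappa\ne0$.*

The proof of Theorem 3 allows the total count in (2.2) to be a function $N_k$ of $k$, with $N=N_n$. A sequence of priors is then no longer needed.

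**Corollary 1.** *Consider the single kernel-free prior with $H={\rm N}(0,I_d)$, $p(k)\propto e^{-k^3}$ and $N_k=\lceil k^r\rceil$, where $r>1$. Under Assumptions 2 and 3, its marginal posterior merges with D-BETEL in total variation, in probability, if $r>3/2$. When $\kappa\ne0$, this condition is also necessary.*

Indeed, here $\zeta_1=O(ne^{-3n^2})$, so Assumption 4 holds.

## 4 Discussion

D-BETEL has a non-parametric Bayes interpretation once the constraint is imposed on the weights given the atoms. The interpretation extends to general convex discrepancies and kernels. Under the conditions of Section 3, it persists for large samples when $N\gg n^{3/2}$, and this requirement cannot be weakened in general.

These results compare posteriors at data without ties. They do not assert that such data are typical under the prior, nor that credible sets have frequentist coverage. Theorem 3 leaves open the exact threshold for unbounded data, for ANDREW with several centering components, and for radii at which $P_0$ is itself feasible. Theorem 2 still applies in each of these cases.

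# Supplementary material

Sections S1 and S2 prove the results stated above, using the lemmas in Sections S3 and S4. We write $Pg=\int g\,dP$. In inequalities, $c$ and $C$ denote positive constants that may change from line to line.

We use the following consequence of Csiszár (1975, Theorem 2.2) and Pinsker's inequality. If $w^\star$ minimizes $I$ over a closed convex subset of $\mathcal S$ that contains $w$, then
$$
I(w)-I(w^\star)\ge{\rm KL}(w\|w^\star)\ge\max\Big\{\tfrac12|w-w^\star|_1^2,\ \sum_i\big(\sqrt{w_i}-\sqrt{w_i^\star}\big)^2\Big\}.\tag{S.1}
$$

## S1 Proofs of Theorems 1 and 2

### S1.1 Proof of Theorem 1

Put $t=w_2-w_1$ and $\varphi=\Phi'$. The monotone coupling gives
$$
\mathcal D_\theta(\nu_{w,x})=\ell(t)+2(\theta-c-at)^2,\qquad\ell(t)=2+2a^2(1-t^2)-4a\,\varphi\Big(\Phi^{-1}\big(\tfrac{1+t}2\big)\Big).
$$
The function $\ell$ is even, continuous on $[-1,1]$ and analytic in the interior. It satisfies $\ell(0)>\varepsilon^2>\ell(1)=2$. Hence $t_0=\inf\{t\ge0:\ell(t)<\varepsilon^2\}$ lies in $(0,1)$, and the set
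$$\mathcal T=\{c+at:|t|\le t_0,\ \ell(t)=\varepsilon^2\}$$
is finite. Let $O$ be any open neighborhood of $\mathcal T$.

For $\theta\in\operatorname{supp}\pi\setminus O$ and $|t|\le t_0$, we have $\mathcal D_\theta(\nu_{w,x})>\varepsilon^2$. By compactness, this persists for $|t|\le t_1$, for some $t_1\in(t_0,1)$, and for all atoms sufficiently close to $x$.

Choose $t_2\in(t_0,t_1)$ with $\ell(t_2)<\varepsilon^2$. For $\theta$ in a small interval $O'$ around $c+at_2$, the constraint holds strictly for all $t$ near $t_2$ and all atoms near $x$. In particular $L>0$ on $O'$, so $\Pi$ is well defined.

The prior probability of the global slice is
$$(1-\omega)H\{y:2+2(y-\theta)^2<\varepsilon^2\}+O(\omega)\asymp N^{-\beta},$$
uniformly on $\operatorname{supp}\pi$.

For large $N$, a single atom has zero likelihood, and two atoms must be the centers $y_1,y_2$ of the cells containing the data. The event $k\ge3$ has prior mass $\omega^2$. Up to factors bounded above and below, the posterior density relative to $\pi$ is therefore proportional to
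$$
u_N(\theta)+O(\omega J_N^2),\qquad u_N(\theta)=\mathbb E\big[W_1W_2\,1\{\mathcal D_\theta(\nu_{W,y})<\varepsilon^2\}\big].
$$
The term $\omega J_N^2$ decays faster than any exponential in $N$.

Let $\iota(t)=I\big((1-t)/2,(1+t)/2\big)$, which is strictly increasing on $[0,1]$. Chernoff's bound gives $u_N\le2e^{-N\iota(t_1)}$ on $\operatorname{supp}\pi\setminus O$. A single binomial term gives $u_N\ge e^{-N\iota(t_2)-o(N)}$ on $O'$. Hence $\Pi_N^{\rm glob}(O)\to1$. Since $\Pi$ has a density, $\Pi(O)$ can be made arbitrarily small. ∎

If the entropic restriction in (2.1) is replaced by an entropy penalty, $\ell$ gains a continuous even term, analytic in the interior and vanishing at $\pm1$. The same proof then applies for all large $a$.

### S1.2 Proof of Theorem 2

**Step 1 (comparison of likelihoods).** Let $t=\min(1,\|y-x\|)$ and $\delta=\delta(\theta)$. We claim that
$$
n^n|L_N(\theta;y)-L(\theta;x)|\le C\min\big\{1,\ n\sqrt{(n/N+t)\log n/\delta}\big\},\tag{S.2}
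$$
with $C$ universal. Both scaled likelihoods lie in $[0,1]$, so we may assume $t<\delta/4$ and $N\ge4n/\delta$. If $\theta\notin\Theta_x$, or if $\min_w\mathcal D_\theta(\nu_{w,x})>\varepsilon^2$, both likelihoods vanish.

Otherwise, choose $w^\circ$ with $\mathcal D_\theta(\nu_{w^\circ,x})\le\varepsilon^2-\Lambda\delta$. By Assumption 1, the set $C_\theta(y)$ contains $(1-\delta/2)w^\circ+(\delta/2)\mathcal S$. Lemma S2 and (S.1) give
$$
\mathbb E\big[\,|W-w^\star(y)|_1\mid W\in C_\theta(y)\big]\le C\sqrt{n\log n/(\delta N)}.
$$

Put $b=t/\delta$. Convexity and the Lipschitz bound show that
$$v=(1-b)w^\star(y)+bw^\circ\in C_\theta(x),\qquad(1-b)w^\star(x)+bw^\circ\in C_\theta(y).$$
Since $0\le I\le\log n$,
$$I(v)\le I(w^\star(y))+b\log n\le I(w^\star(x))+2b\log n.$$
By (S.1), $|w^\star(y)-w^\star(x)|_1\le2b+2\sqrt{b\log n}$. The partial derivatives of $n^n\prod_iw_i$ on $\mathcal S$ are at most $n^n(n-1)^{-(n-1)}\le en$. This proves (S.2).

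**Step 2 (parts (a) and (b)).** Integrate (S.2) against $\Gamma$ using Jensen's inequality, and apply Lemma S1. For nonnegative integrable $f_1,f_2$, the normalized densities are within total variation distance $\int|f_1-f_2|/\int f_2$. This gives (a).

The first assertion in (b) follows by dominated convergence. The second follows because $\pi(\delta\le t)=O(t)$ implies $\int\delta^{-1/2}d\pi<\infty$.

Consider the distribution function of $\min_w\mathcal D_\theta(\nu_{w,x})$ under $\pi$. The first margin condition holds if it is continuous at $\varepsilon^2$, and the second holds if it has a finite derivative there. A monotone function has countably many jumps and is differentiable almost everywhere.

**Step 3 (part (c)).** Take $n=3$, $\varepsilon=1$, the uniform prior on $\Theta=\{0,1\}$, and the kernel-free model with $\omega=1/N$. Let $\mathcal D_0=0$ and
$$\mathcal D_1(\nu)=1+\max\{3/7-\nu f_1,\ \nu f_2-2/7\}.$$
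Here $f_1$ and $f_2\ge0$ are Lipschitz, with values $(-1,0,1)$ and $(0,1,0)$ at the data. Both margins are positive. At $\theta=0$ we have $L_N-L=O(1/N)$.

At $\theta=1$ we have $w^\star=(1,2,4)/7$. For $N$ divisible by 7, the feasible count vectors are
$$B=Nw^\star+(j,\,-2j-l,\,j+l),\qquad l\ge0,\quad2j+l\ge0.$$
They satisfy $N\{I(W)-I(w^\star)\}=l\log2+N\,{\rm KL}(W\|w^\star)$. Under the conditional law, Lemma S2 thus gives $\mathbb El=O(1)$ and $\mathbb Ej^2=O(N)$.

For bounded $l$ and $j/\sqrt N$, Stirling's formula makes the probabilities proportional to $2^{-l}e^{-cj^2/N}(1+o(1))$. So $j/\sqrt N$ converges to a half-normal law, and its mean converges as well. Taylor expansion now gives
$$L_N/L-1=7\,\mathbb E(j-l)/(4N)+O(1/N)\asymp N^{-1/2}.$$
The posterior probabilities of $\theta=1$ differ by the same order. ∎

## S2 Proofs of Theorem 3 and Proposition 1

### S2.1 Preliminaries

For a probability measure $P$, let
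$$E_j(P)=\{t:0<G_{P,j}(t)<1\},\qquad\mathcal J(P)=\sum_j\int_{E_j(P)}\langle G_{P,j}\rangle^{-2\gamma}dt.$$
Consider deterministic $n$-point configurations, indexed by an infinite set of integers $n$, with empirical measures $P_n$. Call such a sequence *regular* if $P_n\to P_0$ weakly, the largest distance from a point to $\mathcal X$ tends to zero, and $\sup_n\mathcal J(P_n)<\infty$.

If $B\sim{\rm Binomial}(n,u)$, then $\mathbb E[n/B;B\ge1]\le2n\,\mathbb E[1/(B+1)]\le2/u$. Hence
$$\mathbb E\big[\langle B/n\rangle^{-1};\,0<B<n\big]\le2/\langle u\rangle.$$
Jensen's inequality and Assumption 2(ii) give $\mathcal J(P_n)=O_P(1)$ for the random sample. The probability that two observations lie within $2\rho$ of each other is $O(n^2\rho^d)=o(1)$, where $\rho=0$ in the kernel-free model.

There are thus events of arbitrarily high limiting probability from which every selection of samples is regular and $2\rho$-separated. It suffices to prove Theorem 3 along such deterministic sequences.

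All measures below live on a fixed cube $[-r_0,r_0]^d$. Let $\psi_{\theta,j}(u)=\int_0^uq_{\theta,j}$, which is convex. Fubini's theorem gives
$$\int_0^1q_{\theta,j}\,G_{\nu,j}^{-1}\,du=r_0\psi_{\theta,j}(1)-\int_{-r_0}^{r_0}\psi_{\theta,j}(G_{\nu,j})\,dt.$$
The quantile formula for $W_2$ therefore yields
$$
\mathcal D_\theta(\nu)=\nu\tilde a_\theta+2\sum_j\int_{-r_0}^{r_0}\psi_{\theta,j}(G_{\nu,j}(t))\,dt,\tag{S.3}
$$
with $\tilde a$ smooth. In particular, $\mathcal D$ is bounded, convex in $\nu$, and jointly continuous in $\theta$ and the weak topology.

Write $1_{j,t}(x)=1\{x^{(j)}\le t\}$, where $x^{(j)}$ is the $j$th coordinate. Let $\nu$ have a density with respect to $P\in\{P_n,P_0\}$ that is bounded away from zero. Define
$$
g_\theta[\nu](x)=\tilde a_\theta(x)+2\sum_j\int_{E_j(P)}q_{\theta,j}(G_{\nu,j}(t))\,1_{j,t}(x)\,dt.\tag{S.4}
$$
For every $\nu'\ll P$, (S.3) gives
$$
\mathcal D_\theta(\nu')-\mathcal D_\theta(\nu)-(\nu'-\nu)g_\theta[\nu]=2\sum_j\int_{E_j(P)}\mathcal B_j(G_{\nu',j},G_{\nu,j})\,dt\ \ge0,\tag{S.5}
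$$
where $\mathcal B_j(v,u)=\psi_{\theta,j}(v)-\psi_{\theta,j}(u)-q_{\theta,j}(u)(v-u)$. Concavity gives $\langle u+r(v-u)\rangle\ge(1-r)\langle u\rangle$ for $r\in[0,1]$. Taylor's formula with integral remainder then shows that
$$
0\le\mathcal B_j(v,u)\le C(v-u)^2\langle u\rangle^{-1-\gamma},\qquad v\in[0,1].\tag{S.6}
$$

### S2.2 Proof of Theorem 3

**Step 1 (an exact identity).** Put $s=n/N$ and $(N)_n=N!/(N-n)!$. Let $B$ and $B'$ be uniform multinomial vectors on $n$ cells, with $N$ and $N-n$ trials. Comparing their mass functions gives
$$\mathbb E\Big[\phi(B)\prod_iB_i\Big]=(N)_n\,n^{-n}\,\mathbb E\phi(B'+\mathbf 1)$$
for every function $\phi$. Hence
$$
n^nL_N(\theta;y)=\frac{(N)_n}{N^n}\cdot\frac{\mathbb P\{(B'+\mathbf 1)/N\in C_\theta(y)\}}{\mathbb P\{B/N\in C_\theta(y)\}}.
$$

Write $V_y$ and $K_y$ for the quantities associated with the empirical measure of $y$. Apply Lemma S4 with $M=N-n$ in the numerator and $M=N$ in the denominator. The limiting prefactors cancel. Along any regular sequence,
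$$
n^nL_N(\theta;y)=\frac{(N)_n}{N^n}\exp\big[-N\{V_y(\theta,s)-V_y(\theta,0)\}+o(1)\big].\tag{S.7}
$$
This holds uniformly in $\theta$, because Lemma S4 allows arbitrary convergent sequences $\theta_n$ in the compact set $\Theta$.

**Step 2 (integrating out the atoms).** Let $\|y-x\|\le\rho$. Each marginal order statistic moves by at most $\rho$, so $\mathcal J$ changes by at most
$$2d\rho\sum_{i<n}\langle i/n\rangle^{-2\gamma}\le Cn\rho.$$
Every such sequence $y$ is therefore regular.

The triangle inequality for $W_2$ gives $|\mathcal D_\theta(\nu_{w,y})-\mathcal D_\theta(\nu_{w,x})|\le C\rho$. Insert the optimal weights for one configuration into the Lagrangian (S.9) for the other. Since the multipliers are bounded, $|V_y-V_x|\le C\rho$ on $\Theta\times[0,s_0]$.

The second derivatives in $s$ are bounded by Lemma S3. A difference quotient with step $\sqrt\rho$ then gives $|\partial_s(V_y-V_x)|\le C\sqrt\rho$. So replacing $y$ by $x$ changes the exponent in (S.7) by at most $Cn\sqrt\rho=o(1)$. As the sequence $y$ was arbitrary, the approximation is uniform on the support of $\Gamma$.

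By Lemma S3, $N\{V_x(\theta,s)-V_x(\theta,0)\}=n\bar K_n(\theta)$, where
$$
\bar K_n(\theta)=\frac1s\int_0^sK_x(\theta,r)\,dr=K_x(\theta,0)+\frac s2\,\partial_sK_x(\theta,0)+O(s^2)\quad\text{in }C^2(\Theta).\tag{S.8}
$$
Since $(N)_n/N^n\ge e^{-n}$, the right side of (S.7) is at least $e^{-Cn}$. Separation gives $\chi=0$, so Assumption 4 makes the remainder in Lemma S1 negligible. Uniformly in $\theta$,
$$
\Pi_N(d\theta)\propto(1+o(1))\,e^{-n\bar K_n(\theta)}\,\pi(d\theta).
$$

**Step 3 (Laplace approximation).** Suppose $\phi_n\to K(\cdot,0)$ in $C^2(\Theta)$, and let $t_n$ minimize $\phi_n$. By Assumption 3, $t_n\to\theta^\star$, and $\phi_n(\theta)-\phi_n(t_n)\ge c|\theta-t_n|^2$ on $\Theta$ for large $n$. Also
$$n\{\phi_n(t_n+z/\sqrt n)-\phi_n(t_n)\}\to z^{\rm T}\Omega z/2.$$
By dominated convergence, the law proportional to $e^{-n\phi_n}\pi$ is within $o(1)$ of ${\rm N}(t_n,(n\Omega)^{-1})$ in total variation.

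Taking $\phi_n=K_x(\cdot,0)$ proves (a). Next take $\phi_n=\bar K_n$, with minimizer $\tilde\theta$. By (S.8), $\nabla\bar K_n(\hat\theta)=(s/2)(\kappa+o(1))$. Therefore
$$\tilde\theta-\hat\theta=-(s/2)\big(\Omega^{-1}\kappa+o(1)\big).$$
The formula for the distance between two normal laws with a common covariance gives
$$
\|\Pi_N-\Pi\|_{\rm TV}=2\Phi\Big(\frac{n^{3/2}}{4N}\big\{|\Omega^{-1/2}\kappa|+o(1)\big\}\Big)-1+o(1).
$$
This proves (b) and (c). ∎

### S2.3 Proof of Proposition 1

Assumptions 2(i) and 2(ii) hold with $\gamma=1/8$. This remains true if $\sigma\in[0,\sigma_0]$ is regarded as a second parameter, since $q=\theta+\sigma\Phi^{-1}$. Once Assumption 2(iii) holds at $\sigma=0$, it holds for small $\sigma_0$, and Lemma S3 makes $K$ smooth in $(\theta,\sigma,s)$. All the required properties are then stable under small changes in $\sigma$. It suffices to verify them at $\sigma=0$.

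There $\mathcal D_\theta(\nu)=2\int(x-\theta)^2d\nu$. For $X\sim P_0$, the first six moments are
$$0,\quad\tfrac12,\quad-\tfrac15,\quad\tfrac35,\quad-\tfrac47,\quad\tfrac{31}{28}.$$
Take $\varepsilon^2=1-2\eta$ with $\eta>0$ small. Assumption 2(iii) holds for $\theta$ near zero, with $\nu=\delta_\theta$.

Let $v(\theta)$ and $c_3(\theta)$ be the variance and third central moment of $Y=(X-\theta)^2$, and put $b=c_3/v^{3/2}$. The moments above give
$$v(0)=\tfrac7{20},\quad v'(0)=\tfrac45,\quad c_3(0)=\tfrac{16}{35},\quad c_3'(0)=\tfrac{78}{35}.$$
Hence $b'(0)/b(0)=81/56\ne0$.

Let $\bar Y$ be the standardized version of $Y$, and put $z=(\theta^2+\eta)/\sqrt{v(\theta)}$. Write
$$\mathsf c(t)=\log\mathbb Ee^{-t\bar Y}=t^2/2-bt^3/6+O(t^4).$$
The minimizer in (3.2) has density $e^{-t\bar Y-\mathsf c(t)}$, where $\mathsf c'(t)=z/(1-s)$, and $K=\mathsf c(t)$. Inverting the series gives $K(\theta,s)=k(\theta,z/(1-s))$, where $k$ is analytic and $k(\theta,z)=z^2/2+bz^3/3+O(z^4)$. So, for analytic functions $r_1,r_2$,
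$$
\sqrt{2K(\theta,0)}=z+z^2r_1(\theta,z),\qquad\partial_sK(\theta,0)=2K(\theta,0)+bz^3/3+z^4r_2(\theta,z).
$$

At $\eta=0$, the first expression has a nondegenerate minimum at $\theta=0$. For small $\eta>0$, the implicit function theorem gives a nondegenerate local minimum $\theta^\star=O(\eta)$. This is also a nondegenerate minimum of $K(\cdot,0)$.

At $\theta^\star$ we have $z\asymp\eta$, and stationarity gives $\partial_\theta z=O(z^2)$. Differentiating the second expression yields $\kappa=b'(0)z^3/3+O(z^4)$, which is nonzero for small $\eta$. Take $\Theta$ to be a small interval around $\theta^\star$. ∎

## S3 Auxiliary results for the proof of Theorem 2

**Lemma S1.** *In the locally sliced model, the density of $x$ given $\theta$ is, up to a factor free of $\theta$,*
$$
\int n^nL_N(\theta;y)\,\Gamma(dy)+e(\theta),\qquad0\le e(\theta)\le\zeta.
$$
*This also holds when the total count depends on $k$, with $N=N_n$.*

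*Proof.* Expand $\prod_i\sum_hW_hf(x_i\mid\mu_h)$ over allocations of observations to atoms. Given $k$ and $\theta$, the pairs $(\mu_h,W_h)$ are exchangeable. The injective allocations therefore contribute
$$
p(k)\,n!\binom kn\prod_im(x_i)\ \mathbb E\prod_{i\le n}W_i.
$$
In this expectation the first $n$ atoms have law $\Gamma$, the others have law $H$, and infeasible configurations count as zero. It equals $\int L_N\,d\Gamma$ when $k=n$, and it is always at most $n^{-n}$.

There are at most $k^n$ non-injective allocations. Bounding the weights by one, each contributes at most $p(k)\chi\prod_im(x_i)$. In the kernel-free model they produce ties and contribute nothing. Divide by $p(n)\,n!\,n^{-n}\prod_im(x_i)$ and use $n^n/n!\le e^n$. ∎

The next lemma is a lattice version of a familiar fact about log-concave laws: the mean energy exceeds the minimum by at most the dimension (compare Kalai and Vempala, 2006). It avoids the factor $\log N$ that would come from counting types.

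**Lemma S2.** *Let $\mathcal C\subset\mathcal S$ be closed and convex. Suppose it contains $(1-r)w^\circ+r\mathcal S$, for some $w^\circ\in\mathcal S$ and $r\in(0,1]$. Let $w^\star$ minimize $I$ on $\mathcal C$, and let $W$ be as in (2.3) with $N\ge2n/r$. Then $\mathbb P(W\in\mathcal C)>0$ and, for a universal $C$,*
$$
\mathbb E\big[N\{I(W)-I(w^\star)\}\mid W\in\mathcal C\big]\le Cn\log n/r.
$$

*Proof.* Put $t=n/(rN)\le1/2$. For $w\in\mathcal C$, let
$$z=w/2+(1/2-t)w^\star+t(1-r)w^\circ.$$
Its coordinates sum to $1-n/N$. Set $b_i'=\lceil Nz_i\rceil$ for $i<n$, and $b_n'=N-\sum_{i<n}b_i'\ge Nz_n$. Then, for some $v\in\mathcal S$,
$$
b'/N=w/2+(1/2-t)w^\star+t\{(1-r)w^\circ+rv\}\in\mathcal C.
$$
This proves the first assertion.

Now let $w=b/N$ for a feasible count vector $b$, and write $T(b)=N\{I(b/N)-I(w^\star)\}$. The map $b\mapsto b'$ is at most $2^n$-to-one. By convexity,
$$T(b')\le T(b)/2+(n/r)\log n.$$

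The multinomial mass of $b$ is proportional to $e^{-T(b)}\prod_ia(b_i)$, where $a(j)=j^je^{-j}/j!$. Stirling's bounds give $e^{-1}\le a(j)\sqrt{j+1}\le1$.

Let $d_i=(\sqrt{b_i}-\sqrt{Nw_i^\star})^2$. Then $Nw_i^\star\le2b_i+2d_i$, and $\sum_id_i\le T(b)$ by (S.1). Also $b_i'\le b_i+Nw_i^\star+u_i$, with $u_i\ge0$ and $\sum_iu_i=n/r$. Thus
$$
\frac{b_i'+1}{b_i+1}\le3+2d_i+u_i\le4e^{d_i/2+u_i/4}.
$$
Combining these bounds gives
$$
e^{T(b)/4}\,\mathbb P(B=b)\le(2e)^n\exp\{(n/r)(\log n+1/8)\}\,\mathbb P(B=b').
$$
Sum over feasible $b$, divide by $\mathbb P(W\in\mathcal C)$, and apply Jensen's inequality. ∎

## S4 Auxiliary results for the proof of Theorem 3

Assumption 2 is in force throughout this section, and $P_n$ comes from a regular sequence. Constants do not depend on $n$.

**Lemma S3.** *There is $s_0\in(0,1/2]$ such that the following hold on $\Theta\times[0,s_0]$ for large $n$.*

*(a) The minimizer in (3.2) for $P_n$ is $Q=e^hP_n$, with $h=c_*-\lambda g$ for a constant $c_*$. Here $g=g_\theta[\nu]$, $\nu=sP_n+(1-s)Q$ and $\mathcal D_\theta(\nu)=\varepsilon^2$. Moreover, $|h|\le C$, $c\le\lambda\le C$ and ${\rm Var}_Q\,g\ge c$.*

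*(b) Every derivative of $V_{P_n}$ is bounded uniformly in $n$, and $\partial_sV_{P_n}=K_{P_n}$.*

*(c) If $(\theta_n,s_n)\to(\theta,s)$, then $Q$ converges weakly, $g$ converges uniformly, and $\lambda$ converges. The limits are the corresponding unique objects for $(P_0,\theta,s)$. Also $K_{P_n}\to K$ in $C^r$ for every $r$.*

*Proof.* **Step 1 (a priori bounds).** The probability measures $\phi P_0$, with $\phi$ continuous and positive, are weakly dense among those on $\mathcal X$. By Assumption 2(iii) and compactness, finitely many such $\phi$ provide strictly feasible points for all $\theta$. So, for small $s_0$ and large $n$, there is $Q^\circ=\phi P_n/P_n\phi$ with
$$
{\rm KL}(Q^\circ\|P_n)\le C,\qquad\mathcal D_\theta(sP_n+(1-s)Q^\circ)\le\varepsilon^2-c,\qquad\mathcal D_\theta(P_n)\ge\varepsilon^2+c.
$$

The constraint is therefore active. The optimal weights are positive, because otherwise mixing with $Q^\circ$ would lower the objective. By Slater's condition there is $\lambda\ge0$ with
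$$
V_{P_n}(\theta,s)=\min_{Q'}\big[(1-s){\rm KL}(Q'\|P_n)+\lambda\{\mathcal D_\theta(sP_n+(1-s)Q')-\varepsilon^2\}\big].\tag{S.9}
$$
Taking $Q'=Q^\circ$ gives $\lambda\le C$. Stationarity gives $h=c_*-\lambda g$.

Apply (S.5) with $\nu'$ the point mass at an atom of $P_n$. This gives $g-\nu g\le C$ at every atom. Since $Qh={\rm KL}(Q\|P_n)\ge0$,
$$\min h\ge\nu h-C\ge s\min h-C.$$
So $h\ge-C$, and $\langle G_{\nu,j}\rangle\ge c\langle G_{P_n,j}\rangle$.

By (S.4), the Cauchy–Schwarz inequality and the bound on $\mathcal J$, the functions $g$ are uniformly bounded and uniformly $1/2$-Hölder on the cube. As $\min h\le0$, it follows that $|h|\le C$. The quantities $\langle G_{\nu,j}\rangle$, $\langle G_{Q,j}\rangle$ and $\langle G_{P_n,j}\rangle$ are thus comparable.

Finally, (S.5) at $P_n$ and the identity $Qe^{-h}=1$ give
$$
c\le\mathcal D_\theta(P_n)-\mathcal D_\theta(\nu)\le C\,Q|e^{-h}-1|\le C({\rm Var}_Q\,h)^{1/2}=C\lambda({\rm Var}_Q\,g)^{1/2}.
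$$
This completes (a).

**Step 2 (smoothness).** Regard $(h,\lambda,c_*)$ as a point of $\mathbb R^{n+2}$ with the supremum norm. With $Q=e^hP_n/P_ne^h$, it is a zero of
$$
\Psi=\big(h+\lambda g_\theta[\nu]-c_*,\ \ P_ne^h-1,\ \ \mathcal D_\theta(\nu)-\varepsilon^2\big).
$$
Conversely, any zero with $\lambda>0$ solves the convex problem (3.2).

Every derivative of $G_{\nu,j}(t)$ of positive order in $(h,s)$ has norm at most $CG_{P_n,j}(t)$. The same argument applied to $1-G_{\nu,j}$ bounds it by $C(1-G_{P_n,j}(t))$, and hence by $C\langle G_{P_n,j}(t)\rangle$. By the chain rule and Assumption 2(i), every derivative of $q_{\theta,j}(G_{\nu,j})$ and $\psi_{\theta,j}(G_{\nu,j})$ is at most $C\langle G_{P_n,j}\rangle^{-\gamma}$ on $E_j(P_n)$. So all derivatives of $\Psi$ at the solution are bounded uniformly in $n$.

We next bound the inverse of the linearization. Take a direction $(\eta,l,e)$, and put $\eta_0=\eta-Q\eta$ and $g_0=g-Qg$. The linearized equations are
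$$
\eta+\lambda\mathcal A\eta_0+lg-e=f_1,\qquad Q\eta=f_2,\qquad(1-s)Q(\eta_0g_0)=f_3,\tag{S.10}
$$
where
$$
\mathcal A\eta_0=2(1-s)\sum_j\int_{E_j(P_n)}q_{\theta,j}'(G_{\nu,j}(t))\,Q(\eta_01_{j,t})\,1_{j,t}\,dt.
$$
The form $Q(\eta_0'\mathcal A\eta_0)$ is symmetric and positive semidefinite.

Let $\|\cdot\|_2$ denote the norm of $L^2(Q)$. Since $\eta_0$ is centered,
$$|Q(\eta_01_{j,t})|\le C\min\big\{\langle G_{P_n,j}\rangle\|\eta_0\|_\infty,\ \langle G_{P_n,j}\rangle^{1/2}\|\eta_0\|_2\big\}.$$
Take the geometric mean with weights $1-2\gamma$ and $2\gamma$, and use the bound on $\mathcal J$. This gives
$$
\|\mathcal A\eta_0\|_\infty\le C\|\eta_0\|_\infty^{1-2\gamma}\|\eta_0\|_2^{2\gamma}.\tag{S.11}
$$
In particular $\|\mathcal Ag_0\|_\infty\le C$.

Suppose the right sides in (S.10) have supremum norm at most one. Write $\eta_0=\eta_\perp+bg_0$ with $\eta_\perp$ orthogonal to $g_0$. The third equation gives $|b|\le C$. Pairing the first equation with $\eta_\perp$ and using positivity gives $\|\eta_\perp\|_2^2\le C\|\eta_\perp\|_2$, so $\|\eta_0\|_2\le C$. Pairing it with $g_0$ gives $|l|\le C$.

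Centering the first equation and applying (S.11) now yields $\|\eta_0\|_\infty\le C+C\|\eta_0\|_\infty^{1-2\gamma}$. Hence $\|\eta\|_\infty$ and $|e|$ are bounded.

The square system (S.10) thus has a uniformly bounded inverse. By the implicit function theorem, $(h,\lambda,c_*)$ is smooth in $(\theta,s)$. Repeated differentiation of $\Psi=0$ bounds all its derivatives uniformly in $n$. The same then holds for $V_{P_n}=(1-s)P_n(he^h)$.

Differentiating the objective in $s$ gives $\partial_sV_{P_n}=(\partial_s\nu)h-P_nh$. The first term vanishes, because $h=c_*-\lambda g$ and both the mass of $\nu$ and $\mathcal D_\theta(\nu)$ are constant in $s$. Since $-P_nh=K_{P_n}$, this proves (b).

**Step 3 (convergence).** By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $g$ converges uniformly and $\lambda,c_*$ converge. Use the same letters for the limits. The optimal measures converge weakly to $Q=e^{c_*-\lambda g}P_0$. The measure $\nu=sP_0+(1-s)Q$ satisfies $\mathcal D_\theta(\nu)=\varepsilon^2$.

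The integrands in (S.4), extended by zero, converge almost everywhere and are bounded in $L^2(dt)$. Hence $g=g_\theta[\nu]$. For any feasible $Q'\ll P_0$, (S.5) gives $Q'g\le Qg$, so
$$
{\rm KL}(Q'\|P_0)={\rm KL}(Q'\|Q)+c_*-\lambda Q'g\ge{\rm KL}(Q'\|Q)+{\rm KL}(Q\|P_0).
$$
Thus $Q$ is the unique population minimizer. It determines $g$. It also determines $\lambda$, because ${\rm Var}_Q\,g>0$. So the whole sequence converges.

Finally, $K_{P_n}=-P_nh\to K$ pointwise. The derivative bounds in (b) upgrade this to convergence in every $C^r$. ∎

The last lemma is of Bahadur–Rao type. Its first step follows the proof of the local limit theorem by band-limited test functions (Breiman, 1968, Chapter 10).

**Lemma S4.** *Let $\theta_n\to\theta$. Let $M\le N$ be integers depending on $n$, with $M\to\infty$ and $s_n=1-M/N\to0$. Let $\hat P$ be the empirical measure of $M$ independent draws from $P_n$. Then*
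$$
\mathbb P\big\{\mathcal D_{\theta_n}(s_nP_n+(1-s_n)\hat P)\le\varepsilon^2\big\}=\frac{c(\theta)+o(1)}{\sqrt M}\,e^{-NV_{P_n}(\theta_n,s_n)},
$$
*where $c(\theta)\in(0,\infty)$ does not depend on the sequences.*

*Proof.* Let $Q_n,\nu_n,g_n,\lambda_n$ be the objects of Lemma S3, with limits $Q,Q,g,\lambda$. Put $\sigma^2={\rm Var}_Q\,g>0$. Draw $\xi_1,\dots,\xi_M$ independently from $Q_n$, with empirical measure $\hat Q$, and set
$$
S=M(\hat Q-Q_n)g_n,\qquad Z_j(t)=\sqrt M(\hat Q-Q_n)1_{j,t},
$$
$$
Y=2N\sum_j\int_{E_j(P_n)}\mathcal B_j\big(G_{\nu_n,j}+\sqrt MZ_j/N,\ G_{\nu_n,j}\big)\,dt\ \ge0.
$$
By (S.5), the constraint reads $S+Y\le0$. Changing measure from $P_n$ to $Q_n$, the probability in the lemma equals
$$
e^{-NV_{P_n}(\theta_n,s_n)}\ \mathbb E\big[e^{\lambda_nS}1\{S+Y\le0\}\big].\tag{S.12}
$$

**Step 1 (a local limit).** Let
$$\vartheta(y)=\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y-\pi/2)^2}.$$
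Then $\vartheta(y)\ge c/(1+y^2)$. Moreover $\vartheta(y)=\int\tilde\vartheta(t)e^{ity}dt$, with $\tilde\vartheta$ continuous and supported in $[-2,2]$. Define finite measures by $\mathbb M_n[\,\cdot\,]=\sqrt M\,\mathbb E[\vartheta(S)\,\cdot\,]$.

Fix finitely many pairs $(j,t)$. Let $U$ be the corresponding vector of indicators $1_{j,t}$, and $Z$ the corresponding vector of the $Z_j(t)$. Let $\phi_n$ be the characteristic function of the centered pair $(g_n,U)$ under $Q_n$. Then
$$
\mathbb M_n\big[e^{ibS+ia\cdot Z}\big]=\int\tilde\vartheta(v/\sqrt M-b)\ \phi_n(v/\sqrt M,a/\sqrt M)^M\,dv.
$$

The variables are bounded and ${\rm Var}_{Q_n}g_n\ge c$. So, for a small fixed $t_0>0$, the power in the integrand is at most $Ce^{-cv^2}$ in modulus on $|v|\le t_0\sqrt M$.

Since $\mathcal X$ is connected, the law of $g$ under $Q$ has a nondegenerate interval as its support. Its characteristic function therefore has modulus less than one away from zero. Characteristic functions converge uniformly on compact sets, so the rest of the integral is $O(\sqrt M(1-c)^M)$.

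By dominated convergence, the integral tends to
$$\tilde\vartheta(-b)\int\exp\{-\tfrac12{\rm Var}_Q(vg+a\cdot U)\}\,dv.$$
By Lévy's continuity theorem, the image of $\mathbb M_n$ under $(S,Z)$ converges weakly to
$$
(2\pi\sigma^2)^{-1/2}\,\vartheta(y)\,dy\otimes{\rm Law}(Z^\circ).\tag{S.13}
$$
Here $Z^\circ$ is centered Gaussian. Its covariance is that of the residuals of the $1_{j,t}$ after regression on $1$ and $g$ under $Q$.

The same Fourier bound gives $\sup_y\sqrt M\,\mathbb E\vartheta(y+S')\le C$ whenever $S'$ contains at least $M/3$ of the summands of $S$. To bound moments under $\mathbb M_n$, split each centered sum into two halves. For each half, integrate $\vartheta(S)$ over the other. This gives
$$
\mathbb M_n\big[M\{(\hat Q-Q_n)\phi\}^2\big]\le C\,{\rm Var}_{Q_n}\phi\quad\text{for every }\phi,\qquad\mathbb M_n|Z_j(t)|^3\le C.\tag{S.14}
$$

**Step 2 (the curvature term).** We show that (S.13) also holds with $Z$ replaced by $Y$, and $Z^\circ$ replaced by
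$$
Y^\circ=\sum_j\int_{E_j(P_0)}q_{\theta,j}'(G_{Q,j}(t))\,Z_j^\circ(t)^2\,dt.
$$
This variable has finite mean, since $\mathbb EZ_j^\circ(t)^2\le\langle G_{Q,j}(t)\rangle$. We make three approximations in $L^1(\mathbb M_n)$.

First, restrict the integrals to $E_j^\eta=\{\eta\le G_{P_0,j}\le1-\eta\}$. By (S.6) and (S.14), the error is at most
$$C\sum_j\int_{E_j(P_n)\setminus E_j^\eta}\langle G_{P_n,j}\rangle^{-\gamma}dt\le C\sum_j\big|E_j(P_n)\setminus E_j^\eta\big|^{1/2}.$$
This tends to zero as $n\to\infty$ and then $\eta\to0$.

Second, on $E_j^\eta$ the values $u=G_{\nu_n,j}(t)$ stay in a compact subset of $(0,1)$ for large $n$. Thus
$$|\mathcal B_j(v,u)-\tfrac12q_{\theta_n,j}'(u)(v-u)^2|\le C_\eta|v-u|^3\quad\text{for all }v\in[0,1].$$
By (S.14) and the uniform convergence $G_{\nu_n,j}\to G_{Q,j}$, we may replace the integrand $2N\mathcal B_j$ by $q_{\theta,j}'(G_{Q,j})Z_j^2$ with error $o(1)$.

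Third, (S.14) gives
$$\mathbb M_n|Z_j(t)^2-Z_j(t')^2|\le C|G_{Q_n,j}(t)-G_{Q_n,j}(t')|^{1/2}.$$
As $G_{Q,j}$ is continuous, the integrals may be replaced by Riemann sums. The error vanishes as $n\to\infty$ and then the mesh tends to zero.

The same truncations and Riemann sums approximate $Y^\circ$ in mean. Since (S.13) applies to each Riemann sum, the claim follows.

**Step 3 (conclusion).** On $\mathbb R\times[0,\infty)$, consider the functions
$$(y,r)\mapsto e^{\lambda_ny}1\{y+r\le0\}/\vartheta(y).$$
They are uniformly bounded and converge uniformly. The discontinuities of the limit form a null set for the limiting measure. Hence
$$
\sqrt M\,\mathbb E\big[e^{\lambda_nS}1\{S+Y\le0\}\big]\to\frac{\mathbb Ee^{-\lambda Y^\circ}}{\lambda\sigma\sqrt{2\pi}}=:c(\theta)\in(0,\infty).
$$
Together with (S.12), this proves the lemma. ∎
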